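# Supporting GENP with Smallest Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an $n\times n$ matrix must be changed so that none of its leading blocks has a singular value below $\delta$, which is the condition that keeps Gaussian elimination with no pivoting safe. In the spectral norm the worst-case answer is exactly $\delta\sqrt n$ for complex perturbations and exactly $\delta n$ for real ones. We also solve the problem for block elimination with unequal thresholds, and we deduce asymptotically sharp bounds for multipliers close to the identity.

## 1 Introduction

Write $A^{(k)}$ for the leading $k\times k$ block of an $n\times n$ matrix $A$. Pan, Qian and Yan [PQY13] measure the safety of Gaussian elimination with no pivoting (*GENP*) by
$$N_-(A)=\max_k\|(A^{(k)})^{-1}\|,$$
and they show that a Gaussian multiplier is likely to make this quantity moderate when $A$ is well conditioned. Such a multiplier changes the input completely. How small a change would be enough?

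An arbitrarily small change makes all leading blocks nonsingular, and a change of norm $\delta$ lifts all singular values of any one block to at least $\delta$. The blocks overlap, however, so repairing one of them can spoil the others. We prove that
$$\sup_A\ \min\{\|E\|:\ N_-(A+E)\le 1/\delta\}=\begin{cases}\delta\sqrt n&\text{over }\mathbb C,\\ \delta n&\text{over }\mathbb R.\end{cases}$$
For block elimination, $n$ is replaced by the number of pivot blocks, whatever their sizes (Theorem 3). Consequently every unitary input has a multiplier $H$ with $\|H-I\|\le\varepsilon$ and $N_-(AH)\le\sqrt n/\varepsilon$. In real arithmetic the bound is $n/\varepsilon$. For small $\varepsilon$, the cyclic shift and a Householder reflection show that these orders cannot be improved (Theorem 4).

Earlier guarantees come from randomization. Random multipliers are studied further in [PZ15], [DGR23] and [U26]. For a Gaussian perturbation of norm about $\varepsilon$, a union bound over the blocks gives $N_-=O(n^2/\varepsilon)$ in the real case [SST06] and $N_-=O(n^{3/2}/\varepsilon)$ in the complex case [BKMS21]. Our perturbations depend on the input and gain a factor of $n$ in both cases. Input-dependent changes of the pivots or pivot blocks are used in [S74], [LD98] and [LLD23], but changing only the pivots can leave $N_-$ exponentially large (Remark 1).

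Our upper bounds use methods from the theory of plank coverings. The real one is a matrix form of Bang's lemma [B51] (see [A23] for another extension). The complex one uses the extremal function of Glazyrin, Karasev and Polyanskii [GKP24], which goes back to Ortega-Moreno's proof [O24] of Ball's complex plank theorem [B01]. The polynomial plank theorems of [GKP23] and [GKP24] apply directly to the leading minors, but they charge for the degree of each minor. They yield perturbations of order $\delta n^2$ over $\mathbb R$ and $\delta n$ over $\mathbb C$. We remove the degrees by working in the spectral norm and moving only in directions of rank one, along which determinants are affine. To our knowledge the resulting bounds and the matching examples are new.

## 2 Some definitions and basic results

### 2.1 Norms and smallest singular values

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and over $\mathbb R$ "unitary" means orthogonal. We write $M^*$ for the conjugate transpose, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. The smallest singular value of a square matrix is $\sigma(M)$. The following facts are standard.

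**Fact 1.** *(i) $|\sigma(M)-\sigma(M')|\le\|M-M'\|$. (ii) If $Y$ has rank at most one, then $\det(M+zY)$ is an affine function of $z$.*

If $M$ is real or Hermitian, define $\hat\sigma(M)=\operatorname{sign}(\det M)\,\sigma(M)$.

**Lemma 1.** *If $M$ and $M'$ are both real or both Hermitian, then $|\hat\sigma(M)-\hat\sigma(M')|\le\|M-M'\|$.*

*Proof.* This is Fact 1(i) unless the determinants have opposite signs. In that case the segment from $M$ to $M'$ contains a singular matrix $M_0$, and so
$$\sigma(M)+\sigma(M')\le\|M-M_0\|+\|M_0-M'\|=\|M-M'\|.\qquad\square$$

### 2.2 Leading blocks and Schur complements

A block elimination process is specified by the positions
$$1\le k_1<\dots<k_p\le n$$
at which its pivot blocks end. We call them *cuts*. GENP has a cut at every position.

Partition a nonsingular matrix $B$ after row and column $k<n$, and suppose that $B^{(k)}$ is nonsingular. Eliminating the first $k$ columns produces the Schur complement $S_k=B_{22}-B_{21}(B^{(k)})^{-1}B_{12}$. For $W=B^{-1}$, block inversion gives $W_{22}=S_k^{-1}$ and $(B^{(k)})^{-1}=W_{11}-W_{12}S_kW_{21}$. Hence
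$$\|S_k\|\le\|B\|+\|B\|^2N_-(B),\qquad \|(B^{(k)})^{-1}\|\le\|B^{-1}\|+\|B^{-1}\|^2\|S_k\|.\tag{1}$$
The first bound is the one used in [PQY13]. The second shows that, for a well conditioned matrix, large $N_-$ forces large growth.

## 3 Lifting the singular values of several blocks at once

In this section the blocks need not be nested. For $j=1,\dots,p$, fix a threshold $\delta_j>0$, a square matrix $A_j$ of order at most $n$, a matrix $P_j$ with orthonormal rows and a matrix $Q_j$ with orthonormal columns. Their sizes are such that
$$B_j(X)=A_j+P_jXQ_j$$
is defined for $X\in\mathbb F^{n\times n}$. For unit vectors $v$ and $w$, the matrix
$$Y=P_j^*wv^*Q_j^*\tag{2}$$
has rank one and satisfies $\|Y\|_F=1$ and $P_jYQ_j=wv^*$.

**Theorem 1.** *Over either field there is a matrix $X$ such that*
$$\|X\|\le\sum_j\delta_j\quad\text{and}\quad\sigma(B_j(X))\ge\delta_j\ \text{ for all }j.$$
*If $A_j=A_j^*$ and $Q_j=P_j^*$ for all $j$, then $X$ can be chosen Hermitian.*

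*Proof.* For unitary matrices $U_j$ of the same orders as the $A_j$, put
$$X=\sum_j\delta_jP_j^*U_jQ_j^*,\qquad G=\|X\|_F^2+2\sum_j\delta_j\operatorname{Re}\operatorname{tr}(U_j^*A_j).\tag{3}$$
Every such $X$ has norm at most $\sum_j\delta_j$. By compactness we can choose the $U_j$ to maximize $G$.

Fix $j$ and a unit vector $v$, and replace $U_j$ by $U_j(I-2vv^*)$. Then $X$ changes by $-2\delta_jY$, where $Y$ is given by (2) with $w=U_jv$. Therefore $G$ changes by
$$4\delta_j^2-4\delta_j\operatorname{Re}\big(w^*B_j(X)v\big)\ \ge\ 4\delta_j\big(\delta_j-\|B_j(X)v\|\big).\tag{4}$$
At a maximum this change is not positive. Thus $\|B_j(X)v\|\ge\delta_j$ for every unit vector $v$.

In the Hermitian case, maximize $G$ over Hermitian unitary matrices $U_j$. Fix all of them except $U_j$. As a function of an arbitrary unitary $U_j$, the value $G$ is a constant plus $2\delta_j\operatorname{Re}\operatorname{tr}(U_j^*C)$. Here $C=B_j(X)-\delta_jU_j$ is Hermitian and does not depend on $U_j$. The maximum over all unitary $U_j$ is attained at the Hermitian matrix $\operatorname{sign}(C)$, where zero eigenvalues receive the sign $+1$. So the replacement above again cannot increase $G$, and (4) applies. $\square$

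Over $\mathbb C$ the thresholds add in squares.

**Theorem 2.** *Let $\mathbb F=\mathbb C$ and $\rho=(\sum_j\delta_j^2)^{1/2}$. The function*
$$\Phi(X)=\sum_j\delta_j^2\log|\det B_j(X)|-\tfrac12\|X\|_F^2\tag{5}$$
*attains its maximum. Every maximizer $X$ satisfies*

*(i) $\sigma(B_j(X))\ge\delta_j$ for all $j$, and*

*(ii) $\|X\|\le\rho$.*

*Proof.* Each map $X\mapsto P_jXQ_j$ is onto, so each determinant in (5) is a nonzero polynomial in $X$. Thus $e^\Phi$ is continuous, is not identically zero, and tends to zero at infinity. It has a maximizer $X$, and all the $B_j(X)$ are nonsingular there. We will use twice the fact that $c^2\log t-t^2/2$, for $c>0$, has its unique maximum over $t>0$ at $t=c$.

(i) Suppose that $\tau=\sigma(B_j(X))<\delta_j$. Let $w$ and $v$ be corresponding left and right singular vectors. Define $Y$ by (2) and put
$$X(z)=X+(z-\tau)Y,\qquad z\in\mathbb C.$$
The matrix $B_j(X(z))$ is obtained by replacing $\tau$ by $z$ in a singular value decomposition of $B_j(X)$. Its determinant is therefore a nonzero multiple of $z$. The other determinants are affine in $z$ by Fact 1(ii). Moreover $\|X(z)\|_F^2$ equals $|z|^2$ plus an affine function of $(\operatorname{Re}z,\operatorname{Im}z)$. Hence
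$$\Phi(X(z))=\delta_j^2\log|z|-\tfrac12|z|^2+h(z),$$
where $h$ is subharmonic on $\mathbb C$ and finite at $\tau$. By the maximum principle, $h(z)\ge h(\tau)$ for some $z$ with $|z|=\delta_j$. For this $z$ we have $\Phi(X(z))>\Phi(X(\tau))=\Phi(X)$, a contradiction.

(ii) Suppose that $\tau=\|X\|>\rho$. Now let $w$ and $v$ be the corresponding singular vectors of $X$ itself, and put $X(z)=X+(z-\tau)wv^*$. Then $\|X(z)\|_F^2$ equals $|z|^2$ plus a constant, and $\det B_j(X(z))=a_j+b_jz$ by Fact 1(ii). For $z\ne0$ we obtain
$$\Phi(X(z))=\rho^2\log|z|-\tfrac12|z|^2+g(1/z),\qquad g(\zeta)=\text{const}+\sum_j\delta_j^2\log|b_j+a_j\zeta|.$$
The function $g$ is subharmonic and is finite at the point $1/\tau<1/\rho$. So $g(\zeta)\ge g(1/\tau)$ for some $\zeta$ with $|\zeta|=1/\rho$. Then $\Phi(X(1/\zeta))>\Phi(X)$, again a contradiction. $\square$

## 4 Two hard orthogonal inputs

Throughout this section the cuts satisfy $k_p<n$.

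### 4.1 The cyclic shift

Define $Z$ by $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=e_1$. Its proper leading blocks share the left null vector $e_1$, while their right null vectors are mutually orthogonal. To first order, all their repairs must therefore be made in different entries of a single row.

**Lemma 2.** *If $E\in\mathbb C^{n\times n}$ and $\|E\|\le\varepsilon$, then*
$$\sum_{j=1}^p\sigma\big((Z+E)^{(k_j)}\big)^2\le\varepsilon^2(1+\varepsilon)^{\lceil\log_2p\rceil}.$$

*Proof.* Write $Z+E=ZH$, so that $\|H-I\|\le\varepsilon$. The rows of $ZH$ are the rows $n,1,2,\dots,n-1$ of $H$.

Choose a unit vector $v_j\in\mathbb C^n$, supported on the first $k_j$ coordinates, such that the first $k_j-1$ coordinates of $Hv_j$ vanish. It exists because there are fewer equations than unknowns. Its last coordinate is zero, and so
$$\sigma\big((ZH)^{(k_j)}\big)\le|e_n^*Hv_j|=|e_n^*(H-I)v_j|.$$
The sum in the lemma is therefore at most $\varepsilon^2\|V\|^2$, where $V=(v_1\,|\,\cdots\,|\,v_p)$.

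We bound $\|V\|$ by the halving argument for conditional bases (cf. [MS65] and [GW13, Lemma 2.4]). Let $a\in\operatorname{span}(v_1,\dots,v_j)$ and $b\in\operatorname{span}(v_{j+1},\dots,v_p)$. The vector $a$ is supported on the first $k_j$ coordinates, and $Hb$ vanishes there. Thus $|a^*b|=|a^*(I-H)b|\le\varepsilon\|a\|\|b\|$, and
$$\|a+b\|^2\le(1+\varepsilon)(\|a\|^2+\|b\|^2).$$
Split the sum $\sum_jc_jv_j$ repeatedly into consecutive halves. After $\lceil\log_2p\rceil$ rounds this gives
$$\Big\|\sum_jc_jv_j\Big\|^2\le(1+\varepsilon)^{\lceil\log_2p\rceil}\sum_j|c_j|^2,$$
which is the required bound on $\|V\|^2$. $\square$

**Remark 1.** Suppose that $E$ is diagonal, $\varepsilon<1/2$ and $k<n$. Then $(Z+E)^{(k)}$ is triangular, its determinant has modulus at most $\varepsilon^k$, and $k-1$ of its singular values are at least $1-\varepsilon$. The remaining one is at most $\varepsilon^k(1-\varepsilon)^{1-k}$. So every such modification of the pivots leaves $N_-$ exponentially large.

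### 4.2 A Householder reflection

Real matrices meet a further obstacle. We construct a matrix whose leading minors change sign slowly. A small real perturbation can neither remove the sign change nor make it abrupt.

Let $\Delta=\sum_j\delta_j$ and $0<\varepsilon<\min\{\Delta,1/2\}$. Put
$$\lambda=\frac\varepsilon\Delta<1,\qquad s_j=\lambda\Big(\sum_{i>j}\delta_i-\sum_{i<j}\delta_i\Big).$$
Then
$$s_1=\varepsilon-\lambda\delta_1,\qquad s_p=-\varepsilon+\lambda\delta_p,\qquad s_j-s_{j+1}=\lambda(\delta_j+\delta_{j+1})\le\varepsilon.\tag{6}$$
The $s_j$ decrease and lie in $(-\varepsilon,\varepsilon)$. Since $k_p<n$, there is a real unit vector $u$ with $2(u_1^2+\dots+u_{k_j}^2)=1-s_j$ for all $j$. Define
$$W=I-2uu^*.\tag{7}$$
The block $W^{(k_j)}$ has the eigenvalue $s_j$, and its other eigenvalues equal $1$. Hence $\hat\sigma(W^{(k_j)})=s_j$.

**Lemma 3.** *Let $E$ be real or Hermitian, with $\|E\|\le\varepsilon$ and $\sigma((W+E)^{(k_j)})\ge\delta_j$ for all $j$. Then $p\ge2$, and for some $j<p$,*
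$$\sqrt{1-2\varepsilon}\le\sqrt{(1+\varepsilon)\lambda}+\frac{\varepsilon}{\sqrt{\delta_j+\delta_{j+1}}}.\tag{8}$$

*Proof.* Write $M_j=(W+E)^{(k_j)}$. Lemma 1 and (6) give $\hat\sigma(M_1)\ge-\lambda\delta_1>-\delta_1$. Since $|\hat\sigma(M_1)|\ge\delta_1$, it follows that $\hat\sigma(M_1)\ge\delta_1$. Similarly $\hat\sigma(M_p)\le-\delta_p$. So $p\ge2$, and for some $j<p$,
$$\hat\sigma(M_j)\ge\delta_j,\qquad\hat\sigma(M_{j+1})\le-\delta_{j+1}.$$
Put $d=\delta_j+\delta_{j+1}$ and partition
$$M_{j+1}=\begin{pmatrix}M_j&C\\ C'&D\end{pmatrix}.$$
Let $u'$ consist of the first $k_j$ coordinates of $u$, and let $u''$ consist of the next $k_{j+1}-k_j$. We have $2\|u'\|^2\le1+\varepsilon$ and $2\|u''\|^2=\lambda d\le\varepsilon$. Therefore
$$\|C\|,\ \|C'\|\le2\|u'\|\|u''\|+\varepsilon\le\sqrt{(1+\varepsilon)\lambda d}+\varepsilon,\qquad\|D-I\|\le2\varepsilon.$$
In particular $\det D>0$.

Consider $T=M_j-CD^{-1}C'$, which is real if $E$ is real and Hermitian if $E$ is Hermitian. Its determinant is $\det M_{j+1}/\det D<0$. Its inverse is a block of $M_{j+1}^{-1}$, so $\sigma(T)\ge\delta_{j+1}$. Apply Lemma 1 once more to obtain
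$$d\le\hat\sigma(M_j)-\hat\sigma(T)\le\|CD^{-1}C'\|\le\frac{\big(\sqrt{(1+\varepsilon)\lambda d}+\varepsilon\big)^2}{1-2\varepsilon}.$$
This rearranges to (8). $\square$

## 5 Optimal support for GENP and block elimination

### 5.1 Additive perturbations

Fix cuts $1\le k_1<\dots<k_p\le n$ and thresholds $\delta_1,\dots,\delta_p>0$. For $A\in\mathbb F^{n\times n}$ define
$$r_{\mathbb F}(A)=\min\big\{\|E\|:\ E\in\mathbb F^{n\times n},\ \ \sigma\big((A+E)^{(k_j)}\big)\ge\delta_j\text{ for all }j\big\}.$$

**Theorem 3.** *For every choice of the cuts and thresholds,*
$$\sup_{A\in\mathbb C^{n\times n}}r_{\mathbb C}(A)=\Big(\sum_j\delta_j^2\Big)^{1/2},\qquad\sup_{A\in\mathbb R^{n\times n}}r_{\mathbb R}(A)=\sum_j\delta_j.$$
*If both $A$ and $E$ are required to be Hermitian, then the supremum is $\sum_j\delta_j$ over either field.*

*Proof.* For the upper bounds apply Theorems 1 and 2 with $A_j=A^{(k_j)}$ and with $Q_j=P_j^*$ formed by the first $k_j$ columns of $I$.

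For the lower bounds, suppose that every input admits a suitable $E$ with $\|E\|\le r$, where $r>0$. Take $t>0$ and a matrix $M$ of order $n+1$, and apply this assumption to $A=M^{(n)}/t$. Border $tE$ with a zero row and column. This gives a perturbation of $M$ of norm at most $tr$ that meets the thresholds $t\delta_j$. All cuts are smaller than $n+1$, so Section 4 applies.

In the complex case take $M=Z$. Lemma 2 gives
$$\sum_j\delta_j^2\le r^2(1+tr)^{\lceil\log_2p\rceil}.$$
Let $t\to0$ to obtain the claimed bound.

In the real and Hermitian cases suppose that $r<\sum_j\delta_j$. For small $t$, let $M$ be the reflection (7) built from $\varepsilon=tr$ and the thresholds $t\delta_j$. The number $\lambda=r/\sum_j\delta_j<1$ does not depend on $t$. Lemma 3 gives
$$\sqrt{1-2tr}\le\sqrt{(1+tr)\lambda}+\frac{r\sqrt t}{\sqrt{2\min_j\delta_j}}.$$
As $t\to0$ this becomes $1\le\sqrt\lambda$, a contradiction. $\square$

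For $p=n$ and equal thresholds we obtain the formula of the Introduction. The Hermitian statement covers the factorization $LDL^*$ with no pivoting.

### 5.2 Multipliers close to the identity

Theorem 3 puts no bound on $\|A\|$. The next result fixes the relative size of the change and shows that perfectly conditioned inputs are already hard.

**Theorem 4.** *Let $n\ge2$, $p=n-1$ and $0<\varepsilon<1/2$.*

*(i) For every nonsingular $A\in\mathbb F^{n\times n}$ there is $H\in\mathbb F^{n\times n}$ with $\|H-I\|\le\varepsilon$ and*
$$N_-(AH)\le\|A^{-1}\|\cdot\begin{cases}\sqrt p/\varepsilon&\text{if }\mathbb F=\mathbb C,\\ p/\varepsilon&\text{if }\mathbb F=\mathbb R.\end{cases}$$

*(ii) Every complex $H$ with $\|H-I\|\le\varepsilon$ satisfies*
$$N_-(ZH)\ge(1+\varepsilon)^{-\lceil\log_2p\rceil/2}\cdot\frac{\sqrt p}\varepsilon.$$

*(iii) There is a real Householder reflection $W$ such that every real $H$ with $\|H-I\|\le\varepsilon$ satisfies*
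$$N_-(WH)\ge\frac{1-2\varepsilon}{\big(\sqrt{1+\varepsilon}+\sqrt{p\varepsilon/2}\,\big)^2}\cdot\frac p\varepsilon.$$

*Proof.* Use the cuts $k_j=j$ for $j=1,\dots,p$.

(i) Apply Theorem 3 with all thresholds equal to $\varepsilon/(\sqrt p\,\|A^{-1}\|)$ over $\mathbb C$, or to $\varepsilon/(p\|A^{-1}\|)$ over $\mathbb R$. Put $H=I+A^{-1}E$. Then $\|H-I\|\le\varepsilon$, and the blocks of $AH=A+E$ of orders below $n$ satisfy the claim. For the order $n$ we have $\|(AH)^{-1}\|\le\|A^{-1}\|/(1-\varepsilon)\le\|A^{-1}\|/\varepsilon$.

(ii) Apply Lemma 2 to $E=Z(H-I)$ and take the smallest term of the sum.

(iii) For equal thresholds we have $s_j=\varepsilon(p+1-2j)/p$. So a single reflection (7) serves for every common threshold $\delta>\varepsilon/p$. Given $H$, put $\delta=1/N_-(WH)$. If $\delta\le\varepsilon/p$, the claim holds. Otherwise apply Lemma 3 to $E=W(H-I)$, with $\lambda=\varepsilon/(p\delta)$. It gives
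$$\sqrt{(1-2\varepsilon)\delta}\le\sqrt{(1+\varepsilon)\varepsilon/p}+\varepsilon/\sqrt2,$$
which rearranges to the claim. $\square$

**Remark 2.** The complex bounds differ by at most the factor $\sqrt e$ if $\varepsilon\lceil\log_2p\rceil\le1$, and their ratio tends to $1$ as $\varepsilon\log n\to0$. The real bounds differ by at most the factor $5$ if $\varepsilon\le1/(4p)$, and their ratio tends to $1$ as $\varepsilon n\to0$. In the latter range, complex multipliers are better than all real ones by a factor of order at least $\sqrt n$ on the real symmetric input $W$.

**Remark 3.** The same orders hold for the growth factor $\gamma(B)=\max_k\|S_k\|/\|B\|$. Indeed, let $B=AH$, where $A$ is unitary and $\|H-I\|<1/2$. Then (1) gives $\gamma(B)\le1+\frac32N_-(B)$ and $N_-(B)\le2+6\gamma(B)$.

**Remark 4.** Lemma 2 holds for every $\varepsilon>0$, and therefore so does part (ii). For each fixed $\varepsilon<1$ it forces $N_-(ZH)$ to grow at least as a constant times $n^{(1-\log_2(1+\varepsilon))/2}$. For $\varepsilon>1$, the multiplier $H=(\varepsilon-1)A^*$ turns any unitary $A$ into $(\varepsilon-1)I$. Thus the threshold for bounds independent of the dimension is at distance $1$ from the identity.

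### 5.3 One unitary multiplier for several inputs

**Corollary 1.** *For any nonsingular $M_1,\dots,M_m\in\mathbb F^{n\times n}$ there is a unitary $U\in\mathbb F^{n\times n}$ such that, for all $i$,*
$$N_-(M_iU)\le\|M_i^{-1}\|\cdot\begin{cases}2\sqrt{mn}&\text{if }\mathbb F=\mathbb C,\\ 2mn&\text{if }\mathbb F=\mathbb R.\end{cases}$$

*Proof.* For each pair $j=(i,k)$, write the first $k$ rows of $M_i$ as $T_jP_j$, where $P_j$ has orthonormal rows and $T_j$ is square. Then $\|T_j^{-1}\|\le\|M_i^{-1}\|$. Let $Q_j$ consist of the first $k$ columns of $I$, and put $A_j=P_jQ_j$.

Apply Theorem 2 with the common threshold $\delta=(mn)^{-1/2}$, or Theorem 1 with $\delta=(mn)^{-1}$. The matrix $H=I+X$ has norm at most $2$ and satisfies $(M_iH)^{(k)}=T_jB_j(X)$. Hence $N_-(M_iH)\le\|M_i^{-1}\|/\delta$, and in particular $H$ is nonsingular.

Write $H=UR$ with $U$ unitary and $R$ upper triangular. Then $((M_iU)^{(k)})^{-1}=R^{(k)}((M_iH)^{(k)})^{-1}$ and $\|R^{(k)}\|\le2$. $\square$

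## 6 Conclusions

The worst-case cost of repairing the leading blocks is the Euclidean norm of the thresholds over $\mathbb C$ and their sum over $\mathbb R$. The difference comes from the signs of real determinants.

Two questions remain open. First, Theorem 4 fixes the optimal order for multipliers up to a constant only when $\varepsilon=O(1/\log n)$ over $\mathbb C$ and $\varepsilon=O(1/n)$ over $\mathbb R$. For larger $\varepsilon$ our bounds leave a gap. Second, the Appendix attains the bounds of Theorem 3 for equal thresholds, up to constants, with polynomially many singular value decompositions. This costs far more than partial pivoting, and we do not know whether $O(n^3)$ operations suffice.

## Appendix

## A Computing the perturbations

Keep the setting of Section 3 and let $\delta_j=\delta$ for all $j$. We assume exact arithmetic and treat the singular value decomposition as a primitive. Each step below uses $O(p^2)$ decompositions, determinants and products of matrices of order at most $n$.

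**Algorithm 1** (either field; parameter $0<\eta<1$). Let $U_j$ be a unitary polar factor of $A_j$, and define $X$ by (3). While $\sigma(B_j(X))<(1-\eta)\delta$ for some $j$, take a corresponding right singular vector $v$, replace $U_j$ by $U_j(I-2vv^*)$, and update $X$.

**Theorem 5.** *Algorithm 1 stops after at most $np^2/(4\eta)$ steps. Its output satisfies $\|X\|\le p\delta$ and $\sigma(B_j(X))\ge(1-\eta)\delta$ for all $j$.*

*Proof.* The initial choice maximizes the second term of $G$ in (3). The first term always lies in $[0,np^2\delta^2]$, so $G$ can increase by at most $np^2\delta^2$ in total. By (4), each step increases it by more than $4\eta\delta^2$. $\square$

In the complex case we replace the maximum principle by a finite search. Let $\omega=\exp(\pi\sqrt{-1}/(p+1))$.

**Lemma 4.** *For any matrix $C$ and any matrix $Y$ of rank one, the largest of the values $\Phi(C+\omega^lY)$, $0\le l\le2p+1$, is at least the mean of $\Phi(C+zY)$ over $|z|=1$.*

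*Proof.* The polynomial $q(z)=\prod_j\det B_j(C+zY)$ has degree at most $p$. So $q(z)q(-z)=f(z^2)$ for a polynomial $f$ of degree at most $p$. For $|z|=1$,
$$\Phi(C+zY)+\Phi(C-zY)=\delta^2\log|f(z^2)|-\|C\|_F^2-\|Y\|_F^2.$$
The mean of $|f|^2$ over the $(p+1)$st roots of unity equals its mean over the circle, which is at least its geometric mean there. Hence at some $z=\omega^l$ the left side is at least its mean over the circle. Both $z$ and $-z$ are powers of $\omega$, and one of them satisfies the claim. $\square$

**Algorithm 2** (over $\mathbb C$). Put $\rho=\delta\sqrt p$. Start from the output $X_0$ of Algorithm 1 for the threshold $\delta/\sqrt p$ and $\eta=1/2$. While one of the following cases applies, choose $C$ and $Y$ accordingly and replace $X$ by the matrix $C+\omega^lY$ with the largest value of $\Phi$.

(a) If $\sigma(B_j(X))<\delta/3$, with left and right singular vectors $w$ and $v$, take $C=X$ and $Y=\delta P_j^*wv^*Q_j^*$.

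(b) If $\|X\|>2\rho$, with left and right singular vectors $w$ and $v$, take $C=X-\|X\|wv^*$ and $Y=\rho wv^*$.

**Theorem 6.** *After its initialization, Algorithm 2 stops within $O(np\log(2p))$ steps. Its output satisfies $\|X\|\le2\delta\sqrt p$ and $\sigma(B_j(X))\ge\delta/3$ for all $j$.*

*Proof.* By Jensen's formula, the mean of $\log|a+bz|$ over $|z|=1$ is $\log\max\{|a|,|b|\}$. We use it to compare the mean in Lemma 4 with $\Phi(X)$.

In case (a), the $j$th determinant is multiplied by $1+z\delta/\sigma(B_j(X))$, so the mean of its logarithm rises by more than $\log3$. The means of the other logarithms do not fall. The mean of $\frac12\|X\|_F^2$ rises by $\delta^2/2$. Thus $\Phi$ gains more than $(\log3-\frac12)\delta^2>0.4\,\delta^2$.

In case (b), put $t=\|X\|/\rho>2$, so that $X=C+tY$. Since $|a+bt|\le(1+t)\max\{|a|,|b|\}$, the gain is at least
$$\rho^2\Big(\frac{t^2-1}2-\log(1+t)\Big)>0.4\,\delta^2.$$

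Finally let $X_*$ maximize $\Phi$. Theorems 2 and 5 give $\|X_*-X_0\|\le2\rho$ and $\|B_j(X_0)^{-1}\|\le2\sqrt p/\delta$. Hence $\|B_j(X_0)^{-1}B_j(X_*)\|\le1+4p$. Together with $\|X_0\|_F^2\le n\rho^2$, this yields
$$\Phi(X_*)-\Phi(X_0)\le np\,\delta^2\big(\log(1+4p)+\tfrac12\big).$$
Divide by the gain $0.4\,\delta^2$ per step. $\square$

## References

[A23] G. Ambrus, A generalization of Bang's lemma, *Proc. Amer. Math. Soc.* 151, 2023.

[B01] K. Ball, The complex plank problem, *Bull. London Math. Soc.* 33, 2001.

[B51] T. Bang, A solution of the "plank problem", *Proc. Amer. Math. Soc.* 2, 1951.

[BKMS21] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, *Comm. Pure Appl. Math.* 74, 2021.

[DGR23] J. Demmel, L. Grigori, A. Rusciano, An improved analysis and unified perspective on deterministic and randomized low-rank matrix approximation, *SIAM J. Matrix Anal. Appl.* 44, 2023.

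[GKP23] A. Glazyrin, R. Karasev, A. Polyanskii, Covering by planks and avoiding zeros of polynomial mappings, *Int. Math. Res. Not.*, 2023.

[GKP24] A. Glazyrin, R. Karasev, A. Polyanskii, Extensions of polynomial plank covering theorems, *Bull. London Math. Soc.* 56, 2024.

[GW13] G. Garrigós, P. Wojtaszczyk, Conditional quasi-greedy bases in Hilbert and Banach spaces, arXiv:1301.4844, 2013.

[LD98] X. S. Li, J. W. Demmel, Making sparse Gaussian elimination scalable by static pivoting, *Proc. SC'98*, 1998.

[LLD23] N. Lindquist, P. Luszczek, J. Dongarra, Using additive modifications in LU factorization instead of pivoting, *Proc. ICS'23*, 2023.

[MS65] C. A. McCarthy, J. Schwartz, On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton, *Comm. Pure Appl. Math.* 18, 1965.

[O24] O. Ortega-Moreno, The complex plank problem, revisited, *Discrete Comput. Geom.* 71, 2024.

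[PQY13] V. Y. Pan, G. Qian, X. Yan, Supporting GENP with random multipliers, arXiv:1312.3805, 2013.

[PZ15] V. Y. Pan, L. Zhao, Numerically safe Gaussian elimination with no pivoting, arXiv:1501.05385, 2015.

[S74] G. W. Stewart, Modifying pivot elements in Gaussian elimination, *Math. Comp.* 28, 1974.

[SST06] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28, 2006.

[U26] J. Urschel, On the growth factor of random matrices, arXiv:2610.06785, 2026.
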